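\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\def\R{{\mathbb R}}
\def\N{{\mathbb N}}
\def\cB{{\mathcal B}}
\def\cH{{\mathcal H}}
\def\cS{{\mathcal S}}
\def\cU{{\mathcal U}}
\def\cW{{\mathcal W}}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{\bf A Short Proof of the Pontryagin Principle for a Control Problem
with Elliptic-Type Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ani\c{t}a and Di Persio proved a Pontryagin principle for a Fokker-Planck
equation on $\R^d$ whose drift and diffusion depend on the control $u$ through
$(I-\Delta)^{-1}u$. Their setting has bounded regular coefficients, a uniformly
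elliptic scalar diffusion, a convex control cost and a terminal cost in $H^1$.
We give a short proof of their theorem. One duality identity, used twice,
expands the cost to first order, and a convex variation then gives the pointwise
rule. The only result on evolution equations that we quote is Lions' theorem.
The argument does not need the original restrictions that $d\le3$ and that the
initial density be in $H^1$.
\end{abstract}

\section{Introduction}

A substance that diffuses and decays influences a population well beyond the
place where it is released. Ani\c{t}a and Di Persio \cite{AD26} model this effect
by letting the control act on a diffusion process through the operator
$\cS=(I-\Delta)^{-1}$. Their main result is a pointwise necessary condition for
optimality. The purpose of this note is to give a simpler proof of it.

Let $T,\beta,M_0>0$, $d\in\N^*$ and $\langle x\rangle=(1+|x|^2)^{1/2}$. The
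problem is
$$\underset{u\in\cU_\beta}{\text{Minimize}}\quad
J(u)=J_0(u)+\int_{\R^d}\langle x\rangle^{2\beta}h(u(x))\,dx,\leqno({\bf P})$$
where
$$J_0(u)=\int_0^T\!\!\int_{\R^d}G\rho^u\,dx\,dt+\int_{\R^d}G_T\,\rho^u(T)\,dx,$$
$$\cU_\beta=\{u\in L^2_\beta;\ 0\le u\le M_0\ \text{a.e.}\},\qquad
L^2_\beta=L^2(\R^d,\langle x\rangle^{2\beta}dx),$$
and the state $\rho^u$ solves, in the weak sense, the Fokker-Planck equation
\begin{equation}\label{FP}
\left\{\begin{array}{l}
\partial_t\rho=-\nabla\cdot\big(b(x,\cS u)\rho\big)
+\frac12\partial_{ij}\big(q_{ij}(x,\cS u)\rho\big)
\quad\text{in }Q=(0,T)\times\R^d,\\[1mm]
\rho(0)=\rho_0.
\end{array}\right.
\end{equation}
We keep the standing hypotheses of \cite{AD26}.
\begin{itemize}
\item[\bf(H1)] The drift $b=b(x,s):\R^d\times[0,M_0]\to\R^d$ is bounded and
continuous, and so are $\nabla_xb$, $\partial_sb$ and $\partial_s^2b$.
\item[\bf(H2)] The matrix $q\in C^2_b(\R^d\times[0,M_0];\R^{d\times d})$ is
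symmetric, and $q\ge\gamma I$ for some constant $\gamma>0$.
\item[\bf(H3)] The initial datum $\rho_0$ is a probability density in
$L^2(\R^d)$.
\item[\bf(H4)] The functions $G\in L^2(Q)$ and $G_T\in L^2(\R^d)$ are
nonnegative. The function $h:[0,M_0]\to[0,+\infty)$ is continuous and convex,
with $h(0)=0$.
\end{itemize}
Note that $J$ may take the value $+\infty$, but $J(0)<+\infty$. We work only with
$(P)$. Its reformulation as a control problem for a stochastic differential
equation is explained in \cite[Section~3]{AD26}.

The Pontryagin principle \cite[Theorem~4.1]{AD26} assumes, in addition, that $q$
is scalar, that $\rho_0,G_T\in H^1(\R^d)$ and that $d\le3$. It is proved by spike
variations, as was the earlier result of \cite{AD25}, whose proof uses a bounded
convolution kernel. With a spike, every error must be small compared with the
volume of a small ball. In \cite{AD26} this requires estimates of the singularity
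of the Bessel kernel in each dimension, an energy estimate for the variation of
the state, $H^2$ regularity of both the state and the dual state, and Sobolev
embeddings.

We use variations of small amplitude on a fixed set instead, and we measure them
in $L^\infty$, where $\cS$ is a contraction. Moreover, the duality identity that
gives the increment of the cost also estimates the variation of the state. Of the
four ingredients above only the $H^2$ regularity for the dual equation remains,
and we deduce it in a few lines from Lions' theorem. This gives the full
conclusion of \cite[Theorem~4.1]{AD26} under (H1)--(H4), for scalar $q$ and
$G_T\in H^1(\R^d)$, in every dimension.

Each of these tools is known. Convex variations are standard in optimal control
\cite{Lions}. For first-order conditions for Fokker-Planck equations with
controlled drift, see \cite{AT}, \cite{FG}. The exact formula for the increment
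of the cost appears in \cite{AD25}, \cite{AD26}, and formulas of this kind
underlie the method of \cite{CPSA}. Estimating a solution through a dual problem
is the idea of the transposition method \cite{LM} and of the Aubin--Nitsche
argument. Testing a non-divergence equation with a Laplacian is familiar from the
theory of equations with Cordes coefficients; see \cite{SS}. Our contribution is
to combine them into a short proof.

Section 2 collects the facts about $\cS$ that we need, and Section 3 treats the
state equation. The Pontryagin principle is proved in Section 4. Section 5 gives
three extensions, and Lions' theorem is stated in the Appendix.

\medskip\noindent{\bf Notations.}
Repeated indices are summed, $\partial_i=\partial/\partial x_i$ and
$\partial_{ij}=\partial_i\partial_j$. Function spaces and integrals are over
$\R^d$ unless another set is indicated, and $\|\cdot\|_r$ is the norm of $L^r$.
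The scalar product and the norm of $L^2(Q)$ are $(\cdot,\cdot)_Q$ and
$\|\cdot\|_Q$. We abbreviate $b(x,(\cS u)(x))$ to $b(\cS u)$, and similarly for
the other coefficients. We set
$$W=L^2(0,T;H^1)\cap W^{1,2}(0,T;H^{-1}),$$
$$Y=L^2(0,T;H^2)\cap W^{1,2}(0,T;L^2)\subset W.$$
The positive constant $C$ may change from line to line.

\section{Properties of the operator $\cS$}

The operator $\cS$ is the convolution with the Bessel kernel
$$\cB=\int_0^\infty e^{-\tau}k_\tau\,d\tau,\qquad
k_\tau(x)=(4\pi\tau)^{-d/2}e^{-|x|^2/(4\tau)},$$
whose Fourier transform is $(1+|\xi|^2)^{-1}$. Like each $k_\tau$, the kernel
$\cB$ is an even probability density. Hence, for $v\in L^\infty$ and $F\in L^1$,
\begin{equation}\label{S}
\|\cS v\|_\infty\le\|v\|_\infty,\qquad \cS F\in L^1,\qquad
\int F\,\cS v\,dx=\int v\,\cS F\,dx,
\end{equation}
the last two by Fubini's theorem. Since $\|\nabla k_\tau\|_1=C\tau^{-1/2}$, we
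also have $\nabla\cB\in L^1$. Thus, for $u\in\cU_\beta$, the function $\cS u$ is
of class $C^1$, with $0\le\cS u\le M_0$ and
$|\nabla\cS u|\le M_0\|\nabla\cB\|_1$.

\section{The state equation and existence of an optimal control}

For $u\in\cU_\beta$ and $\phi,\psi\in H^1$, let
$$a_u(\phi,\psi)=-\int\phi\,b(\cS u)\cdot\nabla\psi\,dx
+\frac12\int\partial_j\big(q_{ij}(\cS u)\phi\big)\,\partial_i\psi\,dx.$$
A weak solution to \eqref{FP} is a function $\rho^u\in W$ such that
$\rho^u(0)=\rho_0$ and, for a.e.\ $t$,
$$\langle\partial_t\rho^u(t),\psi\rangle+a_u(\rho^u(t),\psi)=0,
\qquad\forall\psi\in H^1.$$
The coefficients $b(\cS u)$, $q(\cS u)$ and $\nabla(q(\cS u))$ are bounded
uniformly in $u$, and $q\ge\gamma I$. So $a_u$ satisfies the hypotheses of Lions'
theorem (Proposition \ref{lions}) for $V=H^1$ and $H=L^2$, with constants
independent of $u$. Therefore $\rho^u$ exists and is unique.

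Introduce the generator
$$L_u\psi=b(\cS u)\cdot\nabla\psi+\tfrac12q_{ij}(\cS u)\,\partial_{ij}\psi.$$
An integration by parts shows that
\begin{equation}\label{aL}
a_u(\phi,\psi)=-\int\phi\,L_u\psi\,dx,\qquad\phi\in H^1,\ \psi\in H^2.
\end{equation}
By the product rule \eqref{product}, it follows that for every $\varphi\in Y$
\begin{equation}\label{weak}
\int\rho^u(T)\varphi(T)\,dx-\int\rho_0\,\varphi(0)\,dx
=(\rho^u,\partial_t\varphi+L_u\varphi)_Q.
\end{equation}

\subsection{Existence of an optimal control}

The next result is \cite[Theorem~3.2]{AD26}. It is not used in the rest of the
note, and we include a brief proof only for completeness.

\begin{theorem}
Assume (H1)--(H4), and that $h(s)\ge\frac\alpha2s^2$ on $[0,M_0]$ for some
$\alpha>0$. Then $(P)$ has an optimal control.
\end{theorem}

\begin{proof}
By Lions' theorem the states are bounded in $W$, so $J_0$ is bounded on
$\cU_\beta$. A minimizing sequence $(u_n)$ is therefore bounded in $L^2_\beta$.
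Along a subsequence, $u_n\to u\in\cU_\beta$ weakly in $L^2_\beta$ and weakly$^*$
in $L^\infty$, and $\rho^{u_n}$ converges weakly in $W$. Since
$\cB,\nabla\cB\in L^1$, we have $\cS u_n\to\cS u$ and
$\nabla\cS u_n\to\nabla\cS u$ pointwise. Hence the coefficients of $a_{u_n}$
converge pointwise and boundedly to those of $a_u$, and their products with a
fixed function of $L^2(Q)$ converge strongly in $L^2(Q)$. Passing to the limit in
the initial condition and in the time-integrated weak formulation, we find that
the limit of $\rho^{u_n}$ is $\rho^u$. Thus $J_0(u_n)\to J_0(u)$. The control
cost is convex and, by Fatou's lemma, lower semicontinuous on the closed convex
set $\cU_\beta\subset L^2_\beta$. It is then weakly lower semicontinuous, and
$J(u)\le\lim J(u_n)$.
\end{proof}

\section{The Pontryagin maximum principle}

In this section we add to (H1)--(H4) the hypothesis
\begin{itemize}
\item[\bf(H5)] $G_T\in H^1$, and $q_{ij}=q\,\delta_{ij}$ for a scalar function
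$q$.
\end{itemize}
Let $u^*$ be an optimal control for $(P)$, and write $\rho=\rho^{u^*}$ and
$L=L_{u^*}$. We shall need the dual problem with arbitrary data $f\in L^2(Q)$ and
$g\in H^1$:
\begin{equation}\label{dual}
\partial_t\varphi+L\varphi=-f\quad\text{in }Q,\qquad\varphi(T)=g.
\end{equation}
A weak solution is a function $\varphi\in W$ such that $\varphi(T)=g$ and, for
a.e.\ $t$,
$$-\langle\partial_t\varphi(t),\phi\rangle+a_{u^*}(\phi,\varphi(t))
=\int f(t)\phi\,dx,\qquad\forall\phi\in H^1.$$
There is exactly one, by Lions' theorem applied to the transpose of $a_{u^*}$
with time reversed.

\begin{lemma}\label{reg}
The weak solution to \eqref{dual} belongs to $Y$, satisfies the equation a.e.,
and
$$\|\varphi\|_{L^2(0,T;H^2)}\le C\big(\|f\|_Q+\|g\|_{H^1}\big),$$
with $C$ independent of $f$ and $g$.
\end{lemma}

\begin{proof}
We apply Lions' theorem with $V=H^2$ and $H=H^1$. By the Fourier transform,
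$\Lambda=I-\Delta$ is an isomorphism from $H^2$ onto $L^2$, and we take
$\|\psi\|_{H^2}=\|\Lambda\psi\|_2$. Since
$(\phi,\psi)_{H^1}=\int\phi\,\Lambda\psi\,dx$ for $\phi\in H^1$ and
$\psi\in H^2$, the space $V'$ is $L^2$, with the pairing
$\int\phi\,\Lambda\psi\,dx$. The form
$$a(\phi,\psi)=-\int L\phi\,\Lambda\psi\,dx$$
is bounded on $H^2$. Writing
$-L\psi=\frac12q(\cS u^*)\Lambda\psi-\frac12q(\cS u^*)\psi
-b(\cS u^*)\cdot\nabla\psi$, we see that
\begin{equation}\label{coercive}
a(\psi,\psi)\ge\frac\gamma2\|\psi\|_{H^2}^2-C\|\psi\|_{H^1}\|\psi\|_{H^2}
\ge\frac\gamma4\|\psi\|_{H^2}^2-\frac{C^2}{\gamma}\|\psi\|_{H^1}^2.
\end{equation}
Lions' theorem, with time reversed, gives $\varphi\in Y$ which satisfies the
stated bound, $\varphi(T)=g$ and, for a.e.\ $t$,
$$\int(\partial_t\varphi+L\varphi+f)\,\Lambda\psi\,dx=0,
\qquad\forall\psi\in H^2.$$
As $\Lambda$ maps onto $L^2$, the function $\varphi$ solves \eqref{dual} a.e. By
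\eqref{aL} it is the weak solution.
\end{proof}

\begin{theorem}[Pontryagin's principle]\label{main}
Assume (H1)--(H5), with $d\in\N^*$ arbitrary. Let $u^*$ be optimal for $(P)$, and
denote by $p$ the weak solution to \eqref{dual} with $f=G$ and $g=G_T$. Then the
functions
$$F_1=\int_0^T\rho\,\partial_sb(\cS u^*)\cdot\nabla p\,dt,\qquad
F_2=\int_0^T\rho\,\partial_sq(\cS u^*)\,\Delta p\,dt$$
belong to $L^1$. With $\Phi_1=\cS F_1$ and $\Phi_2=\cS F_2$, we have, for a.e.\
$x\in\R^d$,
$$u^*(x)\in\argmin_{w\in[0,M_0]}
\Big\{w\Phi_1(x)+\frac12w\Phi_2(x)+\langle x\rangle^{2\beta}h(w)\Big\}.$$
For strictly convex $h$, this minimum is attained only at $u^*(x)$, for a.e.\
$x$.
\end{theorem}

\begin{proof}
Since $\rho$, $\nabla p$ and $\Delta p$ are in $L^2(Q)$, we have
$F_1,F_2\in L^1$. Set
$$\Phi=\Phi_1+\tfrac12\Phi_2\in L^1,\qquad
\cH(x,w)=w\Phi(x)+\langle x\rangle^{2\beta}h(w).$$
For $u\in\cU_\beta$ let $z=\rho^u-\rho$, $\eta=\cS(u-u^*)$ and
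$\delta=\|\eta\|_\infty$. The constants below do not depend on $u$.

\medskip\noindent{\bf Step 1. The variation of the state.}
Let $\varphi$ solve \eqref{dual}. Subtracting \eqref{weak} for $u^*$ from
\eqref{weak} for $u$, we get the duality identity
\begin{equation}\label{identity}
(z,f)_Q+\int z(T)\,g\,dx=\big(\rho^u,(L_u-L)\varphi\big)_Q.
\end{equation}
As $\partial_sb$ and $\partial_sq$ are bounded, Lemma \ref{reg} gives a constant
$C_0>0$ such that
\begin{equation}\label{lip}
\|(L_u-L)\varphi\|_Q\le C_0\,\delta\,\big(\|f\|_Q+\|g\|_{H^1}\big).
\end{equation}
Choose $f=z$ and $g=0$. Then
$\|z\|_Q^2\le C_0\delta\,(\|\rho\|_Q+\|z\|_Q)\,\|z\|_Q$, and so
\begin{equation}\label{z}
\|z\|_Q\le2C_0\|\rho\|_Q\,\delta\qquad\text{if }\delta\le\delta_0:=1/(2C_0).
\end{equation}

\medskip\noindent{\bf Step 2. The variation of the cost.}
Let $\delta\le\delta_0$. With $f=G$ and $g=G_T$, identity \eqref{identity} reads
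$$J_0(u)-J_0(u^*)=\big(\rho,(L_u-L)p\big)_Q+\big(z,(L_u-L)p\big)_Q.$$
The last term is $O(\delta^2)$ by \eqref{lip} and \eqref{z}. By Taylor's formula
in $s$,
$$\Big\|(L_u-L)p-\eta\Big(\partial_sb(\cS u^*)\cdot\nabla p
+\tfrac12\partial_sq(\cS u^*)\Delta p\Big)\Big\|_Q\le C\delta^2,$$
so the first term is $\int\eta\,(F_1+\frac12F_2)\,dx+O(\delta^2)$. Using
\eqref{S}, we obtain
\begin{equation}\label{expansion}
\Big|J_0(u)-J_0(u^*)-\int\Phi\,(u-u^*)\,dx\Big|\le C\delta^2
\qquad\text{if }\delta\le\delta_0.
\end{equation}

\medskip\noindent{\bf Step 3. The pointwise rule.}
Fix $w\in[0,M_0]$ and a bounded measurable set $E\subset\R^d$. For
$0<\varepsilon<1$ take
$$u=u^*+\varepsilon(w-u^*)\mathbf 1_E\in\cU_\beta.$$
Then $\delta\le\varepsilon M_0$ by \eqref{S}, and
$h(u)-h(u^*)\le\varepsilon\,(h(w)-h(u^*))\mathbf 1_E$ by convexity. Since
$J(u^*)\le J(0)<+\infty$, optimality and \eqref{expansion} give, for small
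$\varepsilon$,
\begin{equation}\label{final}
0\le\varepsilon\int_E\big[\cH(x,w)-\cH(x,u^*(x))\big]\,dx+C\varepsilon^2.
\end{equation}
Dividing by $\varepsilon$ and letting $\varepsilon\to0$, we find that the
integral is nonnegative. As $E$ is arbitrary, $\cH(x,u^*(x))\le\cH(x,w)$ for
a.e.\ $x$. One null set serves for all rational $w\in[0,M_0]$, and hence, by the
continuity of $h$, for all $w\in[0,M_0]$. Finally, if $h$ is strictly convex, so
is $\cH(x,\cdot)$, which then has only one minimizer.
\end{proof}

\section{Final comments}

The proof extends in three directions with little change. The first and the third
are proposed as further work in \cite[Section~5]{AD26}. In each case the remaining
hypotheses of Theorem \ref{main} are kept.

\medskip\noindent{\it Non-scalar diffusions.}
Theorem \ref{main} holds for every matrix $q$ satisfying (H2), once
$\partial_sq\,\Delta p$ is replaced by $\partial_sq_{ij}\,\partial_{ij}p$. Apart
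from this change of notation, only \eqref{coercive} has to be checked. We use a
classical computation (see \cite[Chapter~3]{LU}). Let
$A_{ij}=q_{ij}(\cS u^*)\in C^1_b$. For $\psi\in C_c^\infty$, two integrations by
parts give
\begin{align*}
\int A_{ij}\,\partial_{ij}\psi\,\Delta\psi\,dx
&=\int A_{ij}\,\partial_{ik}\psi\,\partial_{jk}\psi\,dx\\
&\quad+\int\big(\partial_iA_{ij}\,\partial_{jk}\psi
-\partial_kA_{ij}\,\partial_{ij}\psi\big)\partial_k\psi\,dx\\
&\ge\gamma\|D^2\psi\|_2^2-C\|\psi\|_{H^1}\|\psi\|_{H^2}.
\end{align*}
The left-hand side differs from $2a(\psi,\psi)$ by at most
$C\|\psi\|_{H^1}\|\psi\|_{H^2}$, and
$\|\psi\|_{H^2}^2=\|\psi\|_2^2+2\|\nabla\psi\|_2^2+\|D^2\psi\|_2^2$. This proves
\eqref{coercive} on $C_c^\infty$, and by density on $H^2$.

\medskip\noindent{\it Nonconvex control costs.}
The spike argument of \cite{AD26} does not use the convexity of $h$, although
convexity is assumed there. It can be dropped from Theorem \ref{main} too, by
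means of a diffuse variation (a standard device; see \cite{LY}). In Step 3 let
$v=(w-u^*)\mathbf 1_E$ and $u_n=u^*+\chi_nv\in\cU_\beta$, where $\chi_n$ is the
indicator function of $\{x;\ nx_1-\lfloor nx_1\rfloor<\varepsilon\}$. Then
$\chi_n\to\varepsilon$ weakly$^*$ in $L^\infty$, so
$\cS(\chi_nv)\to\varepsilon\cS v$ pointwise. The convergence is uniform, because
these functions are equi-Lipschitz and are dominated by $M_0\cS\mathbf 1_E$,
which vanishes at infinity. Hence
$\|\cS(u_n-u^*)\|_\infty\le2\varepsilon M_0$ for large $n$. If
$2\varepsilon M_0\le\delta_0$, then \eqref{expansion} yields, for such $n$,
$$0\le J(u_n)-J(u^*)\le
\int_E\chi_n\big[\cH(x,w)-\cH(x,u^*(x))\big]\,dx+C\varepsilon^2.$$
Letting $n\to\infty$ we recover \eqref{final}, and the proof ends as before.

\medskip\noindent{\it Other smoothing operators.}
We have used only that $\cB$ is an even probability density with
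$\nabla\cB\in L^1$. The kernel
$\Gamma(\theta)^{-1}\int_0^\infty\tau^{\theta-1}e^{-\tau}k_\tau\,d\tau$ of
$(I-\Delta)^{-\theta}$ has these properties when $\theta>\frac12$, since
$\|\nabla k_\tau\|_1=C\tau^{-1/2}$. So Theorem \ref{main} holds with
$\cS=(I-\Delta)^{-\theta}$ for every $\theta>\frac12$. We make no claim for
$\theta\le\frac12$.

\section{Appendix}

We state the classical theorem of J.-L.~Lions in the form used above. Proofs can
be found in \cite[Chapter~XVIII]{DL}; see also \cite[Chapter~3]{LM}.

\begin{proposition}\label{lions}
Let $V$ and $H$ be separable real Hilbert spaces, with $V$ densely and
continuously embedded in $H$. Identify $H$ with its dual, so that
$V\subset H\subset V'$, and let $\cW=L^2(0,T;V)\cap W^{1,2}(0,T;V')$.
\begin{itemize}
\item[(i)] The space $\cW$ is continuously embedded in $C([0,T];H)$, and for
$y,\varphi\in\cW$
\begin{equation}\label{product}
(y(T),\varphi(T))_H-(y(0),\varphi(0))_H
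=\int_0^T\big(\langle y',\varphi\rangle+\langle\varphi',y\rangle\big)\,dt.
\end{equation}
\item[(ii)] Let $a$ be a bilinear form on $V$ such that, for some $M,\alpha_0>0$
and $\nu_0\ge0$, and for all $\phi,\psi\in V$,
$$|a(\phi,\psi)|\le M\|\phi\|_V\|\psi\|_V,\qquad
a(\psi,\psi)\ge\alpha_0\|\psi\|_V^2-\nu_0\|\psi\|_H^2.$$
For every $f\in L^2(0,T;V')$ and $y_0\in H$ there is a unique $y\in\cW$ such that
$y(0)=y_0$ and, for a.e.\ $t$,
$$\langle y'(t),\psi\rangle+a(y(t),\psi)=\langle f(t),\psi\rangle,
\qquad\forall\psi\in V.$$
It satisfies $\|y\|_{\cW}\le C\big(\|f\|_{L^2(0,T;V')}+\|y_0\|_H\big)$, with
$C=C(T,M,\alpha_0,\nu_0)$.
\end{itemize}
\end{proposition}

\end{document}
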